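# THE BOX METHOD FOR LINEAR PROGRAMMING IS TURING COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The box method of Zikan and Cottle is an interior-point algorithm whose iterates converge to a vertex. That vertex is known to be optimal when it is nondegenerate. This paper settles the degenerate case for the method run in exact arithmetic with only its exact stopping test. For every fixed step fraction and box asymmetry, the method can simulate any two-counter machine on a linear program in eight variables, from open sets of starting points. It stops at the optimum if the machine halts, and converges to a nonoptimal vertex otherwise. For rational parameters, its success on one fixed linear program is therefore undecidable. Two complements are proved. With symmetric boxes, the method can need exponentially many iterations on nondegenerate problems in two variables. A modified method with tilted boxes reaches any prescribed relative accuracy in polynomially many arithmetic operations, from any interior point with a bounded level set.

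## 1. Introduction.

The affine scaling algorithm of Dikin (1967) finds each search direction by maximizing the objective over an ellipsoid. Zikan and Cottle (1987) replaced the ellipsoid by a box built on the nearest linearly independent constraints, so that the direction can be read off from the signs of the reduced costs. They proved that the iterates converge to a vertex, and that a nondegenerate limit is optimal and is reached in finitely many steps. They left the recognition and treatment of degenerate limits open, and gave no bound on the number of steps.

Experience with ellipsoids suggests that short steps should cure degeneracy. Tsuchiya and Muramatsu (1995) showed that affine scaling needs no nondegeneracy assumption when each step goes at most two-thirds of the way to the boundary. The counterexamples of Mascarenhas (1997) and Terlaky and Tsuchiya (1999) use much longer steps.

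For boxes, no fixed step fraction is safe, and neither is any of the asymmetric boxes that Zikan and Cottle suggested. Moreover, the failure cannot be recognized. For any rational choice of these parameters, there is a single linear program on which it is undecidable whether the method reaches the optimum from a given point. The runs that do stop have no computable bound on their length.

The closest results concern pivoting. Following Adler, Papadimitriou, and Rubinstein (2014) and Disser and Skutella (2015), Fearnley and Savani (2015) proved that predicting the behavior of Dantzig's simplex rule is PSPACE-complete. Disser and Mosis (2026) transferred PSPACE-hardness to Wolfe's method. Those algorithms are finite, so their behavior is decidable. No undecidability result seems to have been published for an interior-point method for linear programming.

Freely designed piecewise affine maps have long been known to simulate machines; see Koiran, Cosnard, and Garzon (1994). Here the map is prescribed, only the constraints may be chosen, and every step must improve one linear objective. The use of extra constraints to steer an interior-point method has a precedent in Deza, Nematollahi, Peyghami, and Terlaky (2006).

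Section 2 recalls the method. The linear program is constructed in Section 3 and analyzed in Section 4. Section 5 gives the exponential lower bound for symmetric boxes in the absence of degeneracy. Section 6 shows that boxes of a different shape do yield a polynomial method.

## 2. Formulation, Assumptions, and Motivation.

Consider the problem

$$\text{maximize } c^{\mathrm T}x \quad\text{subject to}\quad x\in X=\{x: Ax\le b\}, \tag{1}$$

where $A\in R^{m\times n}$ has rank $n$ and $c\ne0$. A point $x^0$ with $Ax^0<b$ is given, and $\{x\in X:c^{\mathrm T}x\ge c^{\mathrm T}x^0\}$ is assumed bounded. Write $G(x)=-c^{\mathrm T}x$.

The affine functions $a_i(x)=b_i-A_{i\cdot}x$ will be called *rows*. The *weight* of a row is the distance $w_i=a_i(x)/\|A_{i\cdot}\|_2$. Using these weights is equivalent to normalizing $A$, as Zikan and Cottle do. A *basis* is a set $E$ of $n$ rows with independent normals, and $x(E)$ is their common zero. Fix $0<\theta<1$ and $\mu\ge1$.

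### Algorithm I: The Box Method

**Step 1.** At the current point $x$, choose a basis $E$ of minimum total weight.

**Step 2.** Write $G=G(x(E))+\sum_{j\in E}y_ja_j$. If $y\ge0$ and $x(E)\in X$, stop at $x(E)$.

**Step 3.** Call row $j$ *negative* if $y_j<0$. For $\sigma>0$, define $x^+$ by

$$a_j(x^+)=\begin{cases}(1+\mu\sigma)\,a_j(x)&\text{if } j \text{ is negative},\\ (1-\sigma)\,a_j(x)&\text{for the other } j\in E.\end{cases} \tag{2}$$

Choose $\sigma$ so that

$$\min_{1\le i\le m} a_i(x^+)/a_i(x)=1-\theta. \tag{3}$$

Replace $x$ by $x^+$ and return to Step 1.

Here $x^+=x+\sigma z$, where $z$ maximizes $c^{\mathrm T}z$ over the box $-\mu a_j(x)\le A_{j\cdot}z\le a_j(x)$, $j\in E$. The left side of (3) is a strictly decreasing affine function of $\sigma$, so (3) has exactly one solution. Step 1 is solved by the greedy algorithm, and ties may be broken arbitrarily. Zikan and Cottle also allow the user to interrupt the iteration and finish with the simplex method. That option is not considered here.

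When the basic rows are homogeneous and $\sigma<1$, it is convenient to divide each new iterate by $1-\sigma$. In these *rescaled coordinates*, negative rows are multiplied by

$$K=(1+\mu\sigma)/(1-\sigma),$$

and the other basic rows do not change at all. A group of variables whose basic rows are not negative therefore stores its values exactly.

The stored values can also be changed in a reproducible way. Let $\delta>0$ be small and put $R=\sqrt{1-\theta}$. A *pump* is a pair of variables $v_1,v_2$ with the four rows

$$v_1,\qquad v_2,\qquad v_1+\delta v_2,\qquad v_2+\delta v_1. \tag{4}$$

Let $p$ be the smaller variable and $q$ the larger. The *size* of the pump is $S=p+q$ and its *ratio* is $\rho=p/q$. If $\rho$ is near $R$, the two lightest rows are $p$ and $p+\delta q$.

A *stroke* is a step in which both of these rows are basic, $p$ is negative, $p+\delta q$ is not, and $q^+=(1-\theta)q$. Substitution in (2) gives

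$$\sigma=\frac{\delta\theta}{(1+\mu)\rho+\delta},\qquad \rho^+=\frac{1-\theta}{(1+\mu\sigma)\rho}. \tag{5}$$

The two variables exchange roles, and the rescaled size is multiplied by about $R$. Neither formula involves the size, so a pump works in the same way however small it is compared with the other variables. A counter will be represented by the difference between the numbers of strokes made by two pumps.

## 3. Statement of the Construction.

A *two-counter machine* has finitely many nodes and two counters $N_1,N_2$. Each node $s$ tests one counter for zero and has a successor for each outcome. When a node $s'$ is entered, a vector $(\Delta_1(s'),\Delta_2(s'))\in\{-1,0,1\}^2$ is added to the counters, which stay nonnegative. The usual instruction format reduces to this one if a node is taken to be an instruction together with the preceding update. There is a machine for which it is undecidable whether it halts from the initial counters $(N,0)$ [Minsky (1967), Chapter 14].

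Replace halting by passage to a new node $H$. This node tests counter 2, is its own successor under both outcomes, and has update $(-1,0)$. Thus $N_1\to-\infty$ if the original machine halts.

The eight variables are $u_1,u_2$ and three pumps $(v_{i1},v_{i2})$, $i=0,1,2$, of sizes $S_0,S_1,S_2$. A transition $s\to s'$ is simulated by a *round* of steps. In a round, pump 0 makes two strokes and pump $i\in\{1,2\}$ makes $2+2\Delta_i(s')$ strokes. Let $J\le8$ be the total for pumps 1 and 2, with those of pump 1 made first.

### The intended round

Put $U=2/R$ and $\tau=\theta U/R$. Give the nodes distinct labels $\alpha_s$ close to $U/R$. In each step one of $u_1,u_2$, the *anchor* $u_{\mathrm a}$, is meant to stay fixed. The other is the *mover* $u_{\mathrm m}$. The table gives the intended rescaled values, in units for which $S_0=1$ at the start of the round.

| Stage | Anchor | Mover before | $S_0$ before | Stroke | Mover after |
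|---|---|---|---|---|---|
| (a) | $u_2=U$ | $\alpha_s$ | $1$ | pump 0 | $\alpha_{s'}/R^2+J\tau$ |
| (b), $j=J,\dots,1$ | $u_2=U$ | $\alpha_{s'}/R^2+j\tau$ | $R$ | pump 1 or 2 | $\alpha_{s'}/R^2+(j-1)\tau$ |
| (c) | $u_2=U$ | $\alpha_{s'}/R^2$ | $R$ | none | $\alpha_{s'}$ |
| (d) | $u_2=U$ | $\alpha_{s'}$ | $R$ | none | $R^2\alpha_{s'}$ |
| (e) | $u_1=R^2\alpha_{s'}$ | $U$ | $R$ | pump 0 | $U/R^2$ |
| (f) | $u_1=R^2\alpha_{s'}$ | $U/R^2$ | $R^2$ | none | $U$ |
| (g) | $u_1=R^2\alpha_{s'}$ | $U$ | $R^2$ | none | $R^2U$ |

The round takes $(u_1,u_2,S_0)$ from $(\alpha_s,U,1)$ to $R^2(\alpha_{s'},U,1)$.

Each node $s$ has two stages of type (a), a *zero version* and a *nonzero version*. Each node $s'$ has its own stages (b), (c), (d). Stages (e), (f), (g) are shared by all nodes. Every pump begins a round with $v_{i1}<v_{i2}$ and makes an even number of strokes. Hence each stage determines which variable of pump $i$ is the smaller, $p_i$, and which the larger, $q_i$.

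The *reading* $t_\nu$ of stage $\nu$ is the tabulated value of $u_{\mathrm m}/S_0$ before the step. For anchor $u_2$, the readings cluster around the distinct numbers $U/R$, $U/R^2$ and $U/R^4+j\tau/R$, $0\le j\le8$. Choose the labels so close to $U/R$ that stages with the same anchor variable have different readings, except for the two versions of one stage (a). Let $\chi$ be the least positive difference of readings. For labels close enough to $U/R$, the table also satisfies

$$\begin{aligned}&1<u_{\mathrm a}<u_{\mathrm m}&&\text{at every stage},\\ &u_{\mathrm m}^+>(1-\theta)u_{\mathrm m}&&\text{at every stage with a stroke},\\ &u_1+u_2<2U/R^2&&\text{at stage (a)}.\end{aligned} \tag{6}$$

### The constants

The following are chosen in order.

1. Take $\eta>0$ so small that errors of at most $2\eta/R$ in $u_1,u_2$ preserve (6) and change each reading by less than $\chi/4$.

2. For each stage $\nu$ of type (a) or (e), define $\beta_\nu$ by requiring that $(\Gamma-\beta_\nu)(1-R)S_0$ equal the tabulated increase of the mover. Take $\Gamma$ so large that all $\beta_\nu\ge1$.

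3. Put $\Lambda=\Gamma+2U/R^2+3$, and take a rational $\omega$ with $0<\omega\le\theta\eta/(64(1+\Lambda))$.

4. Take a sufficiently small rational $\varepsilon>0$, and put $\delta=\varepsilon^3$.

Constants implied by $O(\cdot)$ may depend on everything chosen before $\varepsilon$. They do not depend on the counters or the iteration number.

### The objective and the rows

Put

$$G_0=u_1+u_2+\Gamma S_0-\Lambda S_1.$$

For each stage $\nu$, define the linear form $\ell_\nu=t_\nu^2S_0-2t_\nu u_{\mathrm m}$. If $\nu$ is the nonzero version of a stage (a) testing counter $i$, add to $\ell_\nu$ the term

$$\frac{\chi^2}{4}\left(\frac{S_i}{\omega}-\Big(1-\frac\theta2\Big)S_0\right). \tag{7}$$

Define $e_\nu$ as a sum of one term for each pump. The term is $2p_i+\delta q_i$ if pump $i$ rests at stage $\nu$. If the pump makes a stroke, the term is $\beta_\nu q_0$ for $i=0$ and $q_i$ for $i=1,2$. Let $\delta_\nu=\varepsilon^3$ for stages of type (b), and $\delta_\nu=\varepsilon^2$ otherwise.

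The linear program has the following rows:

- the twelve *pump rows* (4);
- for each stage, the two *control rows*
$$P_\nu=u_{\mathrm a}+\varepsilon\ell_\nu,\qquad Q_\nu=P_\nu-\delta_\nu(G_0-e_\nu); \tag{8}$$
- four *outer rows*, namely $1+G_0+\Lambda S_i$ for $i=0,1,2$, and $9$ minus the sum of the eight variables.

Finally, change each coefficient of $G_0$, of the control rows and of the outer rows by at most $\varepsilon^7$ so that it becomes rational. Keep the objective and the control rows homogeneous. The perturbed $G_0$ is $G$, and the perturbed rows keep their names. The perturbation is chosen so that:

(G1) $c$ is not in the span of any seven normals;

(G2) at most $d$ control and outer rows vanish at any nonzero point of a $d$-dimensional coordinate subspace.

Both conditions hold off the zero sets of finitely many nonzero polynomials in the coefficients. For (G2), restrict $d+1$ rows to the subspace. If all are homogeneous, require $d$ of them to be independent. Otherwise require their augmented determinant to be nonzero.

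### Comments on the construction.

1. *The roles of the terms.* The form $\ell_\nu$ makes the rows of the right stage the lightest control rows. Once these are basic, $e_\nu$ takes the place of the objective on the pumps and decides which pump moves.

2. *The feasible region.* On $X$ the pump variables are nonnegative, and $u_1,u_2\ge-O(\varepsilon)\|x\|$. The last outer row then bounds $X$, uniformly for small $\varepsilon$.

3. *The optimum.* The all-ones vector is feasible and has $-G_0\ge4$. At a feasible point where some pump vanishes, the outer rows give $c^{\mathrm T}x\le1+O(\varepsilon^7)$. Thus no pump vanishes at an optimal point. By (G1) the optimum is a single vertex $x^*$. The origin is a vertex and is not optimal.

## 4. Convergence.

The first three lemmas show that the iterates follow the table. The last two describe the run after the machine has halted.

**Lemma 1.** *For small $\delta$ there are a number $\lambda=R+O(\delta)$ and a nonempty open set $V\subset\{0<v_1<v_2\}$ with the following property. After any number $k\ge0$ of strokes, a pump started in $V$ has ratio $R+O(\delta)$ and rescaled size $\lambda^k(1+O(\delta))$.*

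**Proof.** In the variable $\zeta=\log\rho$, formula (5) reads

$$\zeta^+=\log(1-\theta)-\zeta-\log(1+\mu\sigma).$$

Since $d\log\sigma/d\zeta\in(-1,0)$, this map has derivative in $(-1,0)$. Its fixed point satisfies $\rho_*^2(1+\mu\sigma_*)=1-\theta$. As $\sigma_*<\theta$, the number $\rho_*$ is bounded away from zero. Hence $\sigma_*=O(\delta)$ and $\rho_*=R+O(\delta)$. Nearby ratios converge geometrically to $\rho_*$.

A stroke multiplies the rescaled size by the smooth function

$$f(\rho)=\frac{(1+\mu\sigma)\rho+1-\theta}{(1-\sigma)(1+\rho)}.$$

Put $\lambda=f(\rho_*)=R+O(\delta)$. By geometric convergence, $\sum_k|\log(f(\rho_k)/\lambda)|\le\delta$ when $\rho_0$ is close enough to $\rho_*$. A sufficiently small rational rectangle around the point of size 1 and ratio $\rho_*$ serves as $V$. ■

Say that a point *encodes* the configuration $(s,N_1,N_2)$ if

$$|u_1/S_0-\alpha_s|<\eta,\qquad |u_2/S_0-U|<\eta/16, \tag{9}$$

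$$S_i/S_0=\omega\lambda^{2N_i}(1+O(\delta)),\qquad i=1,2. \tag{10}$$

Consider the points that satisfy (9) for the initial node and whose pumps lie in $V$, $\omega\lambda^{2N}V$ and $\omega V$, respectively. Let $\Omega_N$ be this open set multiplied by a small positive rational that does not depend on $N$. Its points encode the initial configuration with counters $(N,0)$.

In Lemmas 2 and 3, all coordinates are bounded by a constant times the initial value of $S_0$. If the rational factor is small enough, the outer rows are therefore heavier than all others, and their ratios in (3) exceed $1-\theta$. They can be ignored in these two lemmas. The remaining rows are homogeneous, so the choice of units is immaterial.

**Lemma 2.** *Suppose that a run from $\Omega_N$ has so far made exactly the prescribed strokes, and that the current round began with $S_1\le S_0=1$. Let $\nu$ be the stage now due, and suppose $u_1,u_2$ are within $2\eta/R$ of their tabulated values. Then the unique minimum-weight basis is*

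$$\{p_i,\ p_i+\delta q_i: i=0,1,2\}\cup\{P_\nu,Q_\nu\}.$$

*Its negative rows are $Q_\nu$ and, if pump $i$ is to make a stroke, $p_i$.*

**Proof.** By Lemma 1, all ratios are $R+O(\delta)$, the size $S_0$ is within $O(\delta)$ of its tabulated value, and (10) held at the start of the round. Rescaled sizes do not increase, so every pump row has weight at most 1.

The form $\ell_{\nu'}$ does not involve the anchor of stage $\nu'$. Hence both control rows of that stage have norm $1+O(\varepsilon^2)$, and their weights equal the value of that anchor plus $\varepsilon\ell_{\nu'}+O(\varepsilon^2)$. By (6), the greedy algorithm meets the pump rows first and selects the six listed. It next meets the control rows with the same anchor as $\nu$.

Put $t=u_{\mathrm m}/S_0$. For stages with this anchor,

$$\ell_{\nu'}=S_0\big((t-t_{\nu'})^2-t^2\big),$$

apart from the term (7). Since $|t-t_\nu|\le\chi/4$, a different reading makes this expression larger by at least $\chi^2S_0/2$. The term (7) is never below $-\chi^2S_0/4$.

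At stage (a), formula (10) shows that the bracket in (7) is $\theta/2+O(\delta)$ if the tested counter is zero, and at most $-\theta/2+O(\delta)$ if it is positive. In all cases, then, $\ell_\nu$ is the least of these forms by a margin independent of $\varepsilon$. So $P_\nu,Q_\nu$ are the two lightest control rows.

Modulo the pump variables, $P_\nu$ and $(P_\nu-Q_\nu)/\delta_\nu$ are within $O(\varepsilon)$ of $u_{\mathrm a}$ and $u_1+u_2$. These two forms and the six pump variables thus make up a coordinate system with bounded inverse. This proves the first assertion.

By (8) and the size of the perturbation,

$$G=(P_\nu-Q_\nu)/\delta_\nu+e_\nu+O(\varepsilon^4)$$

as linear forms. Substitute

$$2p_i+\delta q_i=p_i+(p_i+\delta q_i),\qquad q_i=\big((p_i+\delta q_i)-p_i\big)/\delta .$$

The resulting coefficients have the asserted signs and absolute values at least 1. The error term changes each by $O(\varepsilon^4/\varepsilon^3)=O(\varepsilon)$. ■

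**Lemma 3.** *Suppose that a run from $\Omega_N$ has so far made exactly the prescribed strokes, and begins a round at a point encoding $(s,N_1,N_2)$ with $S_1\le S_0$. Then it makes the prescribed strokes of that round, and ends the round at a point encoding the next configuration.*

**Proof.** Use units with $S_0=1$, and argue by induction on the steps of the round. By Lemma 2, a rescaled step fixes $P_\nu$ and the resting pumps, and multiplies $Q_\nu$ by $K$. Write $\Delta$ for a change in rescaled coordinates. For any trial value of $\sigma$ at which $(K-1)/\delta_\nu$ and the changes of the pumps are $O(1)$, formula (8) gives $\Delta u_{\mathrm a}=O(\varepsilon)$ and

$$\Delta u_{\mathrm m}=-\frac{K-1}{\delta_\nu}\,u_{\mathrm a}+\Delta(e_\nu-\Gamma S_0+\Lambda S_1)+O(\varepsilon). \tag{11}$$

*Stages without a stroke.* The middle term of (11) is zero. Let $\xi=(K-1)u_{\mathrm a}/\delta_\nu$ range over $[0,u_{\mathrm m}]$, so that $\sigma=O(\varepsilon^2)$. Every control row is within $O(\varepsilon)$ of $u_1$ or $u_2$, and both kinds occur. The least ratio in (3) is therefore $1-\xi/u_{\mathrm m}+O(\varepsilon)$. Thus the actual step gives

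$$u_{\mathrm m}^+=R^2u_{\mathrm m}+O(\varepsilon). \tag{12}$$

*Stages with a stroke.* Try the value of $\sigma$ in (5). Then $K-1=\delta\theta/R+O(\delta^2)$.

For pump 0, the first term of (11) is $O(\varepsilon)$. Also $\Delta p_0=O(\delta)$ and $\Delta q_0=-(1-R)S_0+O(\delta)$. Hence

$$\Delta u_{\mathrm m}=(\Gamma-\beta_\nu)(1-R)S_0+O(\varepsilon), \tag{13}$$

which is the tabulated increase up to $O(\varepsilon)$.

Pump $i\in\{1,2\}$ makes strokes only in rounds that begin with $N_i\ge0$, so $S_i\le2\omega$. For its strokes, (11) gives

$$|\Delta u_1+(\theta/R)u_2|\le2(1+\Lambda)\omega+O(\varepsilon)\le\theta\eta/32+O(\varepsilon). \tag{14}$$

There are at most eight steps of type (b). By (9) and (12)–(14), the error in $u_2$ never exceeds $\eta/16+O(\varepsilon)$, and the error in $u_1$ never exceeds

$$\eta+\frac{8\theta}{R}\cdot\frac{\eta}{16}+\frac{\theta\eta}{4}+O(\varepsilon)<\frac{2\eta}{R}. \tag{15}$$

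These bounds hold at the trial point as well.

It remains to check that the trial value solves (3). The row $q_i$ of the moving pump has ratio exactly $1-\theta$. The other pump rows have larger ratios. So do the control rows, by (6) and the error bounds. The trial step is therefore the actual step, and it is a stroke. This completes the induction.

Stages (c), (d) multiply the error in $u_1$ by $R^4$, and stages (f), (g) do the same for $u_2$, up to $O(\varepsilon)$. The new unit is $S_0=R^2+O(\delta)$. In this unit, the final errors are at most

$$R^2\eta\Big(1+\frac{\theta}{2R}+\frac\theta4\Big)+O(\varepsilon)\le\Big(1-\frac\theta4\Big)\eta+O(\varepsilon)\quad\text{and}\quad\frac{R^2\eta}{16}+O(\varepsilon).$$

So (9) holds for $s'$. Formula (10) follows from Lemma 1, applied to the total numbers of strokes since the start of the run. ■

The next lemma is a version of the convergence result of Zikan and Cottle. A proof covering all $\mu$ is short under (G1).

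**Lemma 4.** *In any infinite run on the problem of Section 3, the values of $\sigma$ are bounded away from zero and the iterates converge to a vertex.*

**Proof.** Normalize the rows. For $i\notin E$ write $A_{i\cdot}=\sum_{j\in E}t_{ij}A_{j\cdot}$. If $t_{ij}\ne0$, then $w_j\le w_i$, since otherwise an exchange would give a lighter basis. Hence $|A_{i\cdot}z|\le Cw_i$ for all $i$, with $C$ depending only on $A$ and $\mu$. It follows that $\sigma\ge\theta/C$.

By (G1), no multiplier $y_j$ vanishes in any basis. The gain in the objective is therefore at least a constant times $\sigma\sum_{j\in E}w_j$. Both $\|x^+-x\|$ and $\|x-x(E)\|$ are at most a constant times this gain. The gains are summable, so the iterates converge to a feasible point of the finite set $\{x(E)\}$. ■

**Lemma 5.** *The vertex $x^*$ is nondegenerate. Every run that reaches a point with $c^{\mathrm T}x>0$ stops at $x^*$.*

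**Proof.** Let $\bar x\ne0$ be a vertex. All four rows of a vanishing pump are tight at $\bar x$. Any other pump has at most one tight row, and that row is a coordinate. The tight pump rows thus cut out a coordinate subspace, say of dimension $d$. The remaining tight rows have rank $d$ on this subspace, and by (G2) there are exactly $d$ of them.

Call a tight row *single* if it does not belong to a vanishing pump. The single rows and the variables of the vanishing pumps then form an affine coordinate system centered at $\bar x$. In particular $x^*$, where no pump vanishes, is nondegenerate.

Suppose the run is infinite. By Lemma 4 and the ascent of the objective, it converges to a vertex $\bar x\ne0$. Write

$$G=G(\bar x)+\sum_{j\text{ single}}y_ja_j+\sum_{i\text{ vanishing}}f_i(v_{i1},v_{i2}),$$

with $f_i$ linear. Eventually every chosen basis consists of rows tight at $\bar x$. It then contains all single rows and two rows of each vanishing pump. No single row has $y_j<0$, because such a row would increase forever instead of tending to zero.

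Next suppose that one of the forms $f_i$, say $f=\gamma_1v_1+\gamma_2v_2$, has $\gamma_2<0$. The rows (4) have nonnegative coefficients, so one of the two basic rows of this pump is always negative. By (2), $f$ strictly decreases. Its limit is zero, so it stays positive. Consequently $\gamma_1>0$, the other basic row has a positive multiplier, and $\sigma\le\theta$.

Rescale the variables of this pump. Each step adds $(K-1)a(v)\,z'$ to $v$. Here $a$ is the negative row, and $z'$ is the vector at which $a$ equals 1 and the other basic row vanishes. There are finitely many such vectors. Each has $f(z')<0$ and $z'_1z'_2\le0$. Hence $z'_2\ge0$, for otherwise $f(z')$ would be positive. So the rescaled $v_2$ never decreases.

The rescaled $f$ is positive and decreasing. Each decrease is at least a constant times the length of the step and, by Lemma 4, at least a constant times $a(v)$. Therefore the rescaled $v$ converges to a point with $v_2>0$, while the value of the negative row tends to zero. Only the row $v_1$ can vanish at such a point. Eventually, then, $v_1$ is the negative row at every step. It increases and yet tends to zero, a contradiction.

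Thus all coefficients in the expansion of $G$ are nonnegative, and $\bar x=x^*$. But near $x^*$ the chosen basis is the optimal one, and Step 2 stops the algorithm. So the run is finite. Step 2 can stop only at an optimal point. ■

**Theorem 1.** *Let $0<\theta<1$ and $\mu\ge1$, and let $M$ be a two-counter machine. There is a linear program (1) in eight variables, with rational data, a bounded feasible region, and a unique optimal solution $x^*$ that is a nondegenerate vertex. There are also nonempty open sets $\Omega_0,\Omega_1,\dots$ of interior points such that, for every $x^0\in\Omega_N$:*

(*i*) *if $M$ halts from $(N,0)$, Algorithm I stops at $x^*$;*

(*ii*) *otherwise, Algorithm I never stops and converges to a nonoptimal vertex.*

*If $\theta$ and $\mu$ are rational, a rational point of $\Omega_N$ can be computed from $N$.*

**Proof.** Use the construction above. If $M$ does not halt, then $N_1\ge0$ in every round, so $S_1\le2\omega S_0\le S_0$ at the start of each round and Lemma 3 applies forever. Every basis used has a negative row, so Step 2 never stops the run. By Lemma 1 the rescaled iterates tend to the origin, and the actual iterates are smaller still.

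If $M$ halts, then $N_1\to-\infty$. By (10) and Lemma 3, some round begins with $S_1>S_0$. At the first such point, (6) and the choice of $\Lambda$ give $G_0\le-3S_1$, while $\|x\|=O(S_1)$. Hence $c^{\mathrm T}x>0$, and Lemma 5 applies.

For rational $\theta$ and $\mu$, the number $\lambda$ is algebraic. The sets $\Omega_N$ differ only by the factor $\lambda^{2N}$ on pump 1, which gives the last assertion. ■

**Corollary.** *Fix rational $\theta\in(0,1)$ and $\mu\ge1$ and a computable rule for ties. There is one linear program in eight variables for which it is undecidable whether Algorithm I reaches the optimum from a given rational interior point. No computable function of that point bounds the length of the runs that stop.*

**Proof.** Apply Theorem 1 to Minsky's machine. The iterates are rational, and weights can be compared exactly by squaring. A computable bound on the stopping runs would therefore decide halting. ■

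**Remark.** Algorithm I uses $c$ only through the signs of the multipliers. By (G1), a sufficiently small change in $c$ alters no run. The construction does rely on nearly parallel rows, so it says nothing about network matrices.

## 5. Nondegenerate polygons.

When all vertices are nondegenerate, the theorem of Zikan and Cottle guarantees termination. The wait can still be long. With $\mu=1$, a full step multiplies one slack by $1+\theta$ and another by $1-\theta$. While the iterates leave one edge, they therefore sink more deeply toward the next. Delays compound in a similar way in the nonconvex example of Du et al. (2017) for gradient descent. Put

$$\kappa=\frac{-\log(1-\theta)}{\log(1+\theta)}>1.$$

For the customary value $\theta=0.9$, one has $\kappa>3.5$.

**Theorem 2.** *Let $\mu=1$ and $0<\theta<1$. For all sufficiently large $m$, there is a problem (1) with two variables, $m$ rows and no degenerate vertex, together with a starting point from which Algorithm I takes at least $\kappa^m$ iterations. The data and the starting point are rational, with $O(m\log m)$ bits per entry.*

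**Proof.** Let $r=m-1$ and $\varphi=2\arctan(1/(2r))$. Take the rows

$$w_j=1-x_1\cos j\varphi-x_2\sin j\varphi,\qquad j=0,\dots,r,$$

and let $c$ be the sum of the last two normals. The bounding lines are tangent to a circle, so no three meet. With $h=2-2\cos\varphi=4/(4r^2+1)$,

$$w_{j-1}+w_{j+1}=h+2w_j\cos\varphi. \tag{16}$$

Suppose $w_i<h/2$ at an interior point, where $2\le i\le r-2$. By (16), $w_{i\pm2}>w_i$. The weights are ordered by the angles between $x$ and the normals, so the basis is $\{i-1,i\}$ or $\{i,i+1\}$.

Let $2\le j\le r-3$. In the basis $\{j,j+1\}$, only row $j$ is negative. Every other row has value at least $h$ at the corresponding vertex. Expressed in $w_j,w_{j+1}$, its coefficients are at most $r$ in absolute value. Put $B=h/(4r)$. When $w_j,w_{j+1}\le B$, the other rows thus satisfy $w_i\ge h/2\ge|A_{i\cdot}z|$, and so $\sigma=\theta$.

Put $C=\log\big(4r/((1-\theta)B)\big)=O(\log r)$. Suppose the basis $\{j,j+1\}$ is chosen at a point with $w_j\le e^{-D}$, where $D\ge C$. There $w_{j+1}\le w_{j-1}$, so $w_{j+1}<h$ by (16). Each step with this basis increases $w_{j-1}-w_{j+1}$, again by (16). The basis is therefore retained as long as $w_j<h/2$.

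The product $w_jw_{j+1}$ decreases during these steps. Hence, at the first iterate with $w_{j+1}\le B$,

$$w_j\le\frac{4r}{1-\theta}\,e^{-D}=Be^{-(D-C)}.$$

At least $(D-C)/\log(1+\theta)$ steps with $\sigma=\theta$ follow. After them, $w_{j+1}\le Be^{-\kappa(D-C)}$. The next different basis must then be $\{j+1,j+2\}$, and the argument repeats with $\kappa(D-C)$ in place of $D$.

Start at the point with $w_2=w_3=2^{-r}$. For large $r$ it is interior and has basis $\{2,3\}$. With $D_*=\kappa C/(\kappa-1)$, the successive values of $D$ satisfy

$$D_j-D_*=\kappa^{j-2}(r\log2-D_*).$$

The basis $\{r-3,r-2\}$ is therefore used at least $\kappa^{r-5}(r-O(\log r))$ times. This exceeds $\kappa^m$ for large $r$. ■

## 6. Tilted boxes.

The difficulties above are not inherent in boxes. The following variant still maximizes $c^{\mathrm T}z$ in closed form over a box that does not depend on $c$. Its sides are tilted so that a step using any negative multiplier increases the product of the slacks.

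Centering was used to make affine scaling polynomial by Barnes, Chopra, and Jensen (1988). The potential below is of the type introduced by Karmarkar (1984), and the bases are the semi-optimal bases of Knuth (1985). In this section, $\eta=1/(512\,mn^4)$.

### Algorithm II: The Tilted Box Method

**Step 1.** Put $\tilde A_i=A_{i\cdot}/a_i(x)$. Starting from the previous basis $E$ (initially, any basis), write $\tilde A_i=\sum_{j\in E}T_{ij}\tilde A_j$. While some $|T_{ij}|>2$, exchange $i$ for $j$.

**Step 2.** Put $g=\sum_{i=1}^m\tilde A_i=\sum_{j\in E}g_j\tilde A_j$ and $\gamma=\sum_j|g_j|$. Choose $s_j=\pm1$ with $s_jg_j=|g_j|$.

**Step 3.** If $\gamma<1/2$, use the box $|B_jz|\le\eta$, $j\in E$, with $B_j=\tilde A_j$. Otherwise use the box

$$-2n\eta\le B_jz\le\eta,\qquad B_j=g+s_j\tilde A_j-\frac1n\sum_{l\in E}s_l\tilde A_l,\qquad j\in E. \tag{17}$$

**Step 4.** Write $c^{\mathrm T}=\sum_jy_jB_j$. Set $B_jz$ at its upper bound if $y_j\ge0$, and at its lower bound otherwise. Replace $x$ by $x+z$ and return to Step 1.

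**Lemma 6.** *The $B_j$ are linearly independent, and every point $z$ of the box satisfies $|\tilde A_iz|\le16n^2\eta$ for all $i$.*

**Proof.** This is immediate if $\gamma<1/2$. Otherwise put $\beta_j=B_jz$ and $\zeta_j=s_j\tilde A_jz$. The mean $\bar\beta$ of the $\beta_j$ equals $gz=\sum_j|g_j|\zeta_j$, and $\zeta_j-\beta_j$ does not depend on $j$. Hence

$$\zeta_j=\beta_j+\Big(\bar\beta-\sum_l|g_l|\beta_l\Big)\Big/\gamma. \tag{18}$$

So $\beta$ determines $z$. On the box, (18) gives $|\zeta_j|\le8n\eta$. The bound follows from $|T_{ij}|\le2$. ■

Let $\operatorname{gap}(x)$ be the optimal value minus $c^{\mathrm T}x$. Let $W$ be the maximum of $a_i(x)/a_i(x^0)$ over all $i$ and all $x\in X$ with $c^{\mathrm T}x\ge c^{\mathrm T}x^0$.

**Theorem 3.** *Under the assumptions of Section 2, and with no assumption of nondegeneracy, the iterates of Algorithm II are interior and satisfy*

$$\operatorname{gap}(x^k)\le W^{1/4}\exp\Big(-\frac{k}{4096\,m^2n^4}\Big)\operatorname{gap}(x^0).$$

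**Proof.** Lemma 6 keeps the iterates interior. Since $-\log(1-t)\le t+t^2$ for $|t|\le1/2$, a step changes $-\sum_i\log a_i$ by at most

$$gz+256\,mn^4\eta^2=gz+\eta/2.$$

The gap never increases, because the box contains the origin. It will be shown that each step lowers

$$F=4m\log\operatorname{gap}-\sum_i\log a_i$$

by at least $\eta/2$.

If (17) is used and some $y_j<0$, then $gz=\bar\beta\le((n-1)-2n)\eta/n<-\eta$, which suffices.

In the remaining cases, $c^{\mathrm T}z=\eta\sum_j|y_j|$ and $gz\le\eta$. Let $x+d$ be optimal, so that $\tilde A_id\le1$ for all $i$.

- Suppose (17) is used and $y\ge0$. Each $B_j$ is a combination of the $\tilde A_i$ with coefficients in $[0,2]$. Hence $B_jd\le2m$.
- Suppose $\gamma<1/2$, and put $M=\max_{j\in E}|\tilde A_jd|$. For $j\in E$, one has $1\ge\tilde A_jd\ge gd-(m-1)\ge-M/2-(m-1)$. Hence $M\le2m$.

In both cases $\operatorname{gap}(x)\le2m\sum_j|y_j|$, so the gap is multiplied by at most $1-\eta/(2m)$. The change in $F$ is at most $-2\eta+\eta+\eta/2=-\eta/2$.

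Summing over $k$ steps gives

$$4m\log\big(\operatorname{gap}(x^k)/\operatorname{gap}(x^0)\big)\le-k\eta/2+m\log W,$$

which is the assertion. ■

**Remark.** With $A_{E\cdot}^{-1}$ and the tableau at hand, (18) allows each iteration to be done in $O(mn)$ arithmetic operations, apart from the exchanges. Each exchange also costs $O(mn)$.

To count exchanges, consider $\log\big(\max_{E'}|\det\tilde A_{E'}|/|\det\tilde A_E|\big)$. It is nonnegative and falls by more than $\log2$ at each exchange. By Lemma 6, it rises by at most $64n^3\eta\le1/8$ at each step. For rational data, its initial value and $\log W$ are polynomially bounded in the size of $(A,b,c,x^0)$.

Reducing the gap by a factor $2^{-L}$ therefore takes a number of arithmetic operations polynomial in that size and in $L$. The bound is much weaker than those of path-following methods, and bit complexity is not analyzed here.
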